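\documentclass[DIV12,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\tn}{\tau_{\mathrm{node}}}
\newcommand{\te}{\tau_{\mathrm{edge}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Lower Bounds for Belief Propagation on Random and Smoothed Assignment Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-product belief propagation (BP) finds a maximum-weight matching of a bipartite graph whenever the optimum is unique. Brunsch, Cornelissen, Manthey, and R\"oglin showed that, for independent weights in $[0,1]$ with densities at most $\phi$, it needs more than $t$ iterations with probability $O(nm\phi/t)$. Their lower bound is $\Omega(n\phi/t)$, and it does not cover the complete bipartite graph $K_{n,n}$ with uniform weights.

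We prove that the algorithm of Bayati, Shah, and Sharma needs order $\sqrt n$ iterations or more on $K_{n,n}$ with uniform weights: the probability that it converges within $o(\sqrt n)$ iterations tends to zero. In contrast, a constant number of iterations is known to match almost all nodes correctly. We do not show that the exponent $1/2$ is optimal.

In the smoothed model we obtain tight bounds. For $\phi\ge96$, the worst-case median number of iterations of the same algorithm on $K_{n,n}$ is $\Theta(n^2\phi)$. For the variant of Sanghavi, Malioutov, and Willsky on bipartite graphs, the worst-case tail is $\Theta(\min\{1,m\phi/t\})$ for every $\phi\ge1$, and it is attained by identically distributed weights on $K_{n,n}$.
\end{abstract}

\section{Belief Propagation on Random Instances}

In belief propagation (BP), every node of a graph repeatedly combines the numbers that it has received from its neighbors and sends new numbers back. On trees this is dynamic programming. On graphs with cycles it is a heuristic, and bipartite matching is one of the few problems for which it is known to be exact. The natural next question is how many iterations it takes. Even for the most studied random input, the complete bipartite graph with independent uniform weights, we are not aware of an earlier lower bound that grows polynomially with the size of the graph.

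\subsection{Earlier Bounds for Matching}

Two versions of BP for matching are common. In the version of Bayati, Shah, and Sharma~\cite{BSS}, every node chooses a partner. We call it the \emph{node rule}. In the version of Sanghavi, Malioutov, and Willsky~\cite{SMW}, every edge is accepted or rejected. We call it the \emph{edge rule}. For weights in $[0,1]$, both converge after $O(n/\delta)$ iterations, where $\delta$ is the gap between the two best matchings. Holldack~\cite{Holldack} constructed weights for which this is tight for the node rule.

For the random assignment problem, Salez and Shah~\cite{SalezShah} proved that the fraction of nodes that the node rule matches incorrectly becomes arbitrarily small after a number of iterations that does not depend on $n$. They pass to an infinite tree while the number of iterations is fixed, so their result does not say when the last error disappears.

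\subsection{The Smoothed Model}

Brunsch et al.~\cite{BCMR} studied exact convergence in the following model. An adversary picks a graph with $m$ edges and, for each edge, a density on $[0,1]$ that is bounded by $\phi\ge1$. The weights are sampled independently from these densities. For $\phi=1$ they are uniform, which is the \emph{average case}.

Brunsch et al.\ bound the probability that more than $t$ iterations are needed by $O(nm\phi/t)$. They also give instances for which it is $\Omega(n\phi/t)$. These consist of linearly many $4$-cycles that do not interact. On $K_{n,n}$, this places the worst-case median between $\Omega(n\phi)$ and $O(n^3\phi)$ for $\phi\ge26$. They ask whether their average-case bound $\Omega(n/t)$ holds for the complete bipartite graph.

\subsection{Our Results}

Let $\tn$ and $\te$ be the convergence times of the two rules. Our main result concerns the node rule on $K_{n,n}$ with uniform weights. For $1\le t\le\sqrt n/2$ we prove (Theorem~\ref{thm:average})
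\[
 \PP(\tn\le t)=O\Bigl(1\big/\sqrt{\log(\sqrt n/t)}\Bigr).
\]
So $\tn=\Omega(\sqrt n)$ with probability as close to $1$ as we like, and the theorem of Salez and Shah cannot be extended to exact convergence, even with polylogarithmically many iterations.

We also determine how far the smoothed bounds of Brunsch et al.\ for matching can be improved. A factor of $n$ can be removed from their upper bound (Theorem~\ref{thm:upper}), and the resulting bound $O(m\phi/t)$ is optimal in the following senses.
\begin{itemize}
\item For the node rule and $\phi\ge96$, there are densities on $K_{n,n}$ with $\PP(\tn\le t)=O(t/(n^2\phi)+1/n)$ (Theorem~\ref{thm:smoothed}). Hence the worst-case median on $K_{n,n}$ is $\Theta(n^2\phi)$.
\item For the edge rule on bipartite graphs, the worst-case tail is $\Theta(\min\{1,m\phi/t\})$ for all $\phi\ge1$ and $t\ge1$ (Theorem~\ref{thm:edge}). On $K_{n,n}$ with uniform weights and $n$ large, it is $\Theta(\min\{1,n^2/t\})$.
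\end{itemize}
The last statement answers the question of Brunsch et al.\ for the edge rule, with $n^2$ in place of $n$. They pose it for the node rule, and there we do not decide it: our bounds put the average-case median between $\Omega(\sqrt n)$ and $O(n^2)$. For the smoothed node rule we claim tightness of the median, not of the whole tail.

We do not analyze computation trees, which contain each edge many times at depth $\sqrt n$. Instead we compare runs of BP on nearby instances. The optimum of a typical instance changes when every weight moves by about $n^{-2}$, and it changes along a cycle with $\Omega(\sqrt n)$ edges. Suppose that BP converges within $t$ iterations both before and after such a change. We show that its messages must then track sums of $22t$ consecutive weight differences along this cycle very accurately. But the messages respond to changes of the weights more slowly than these sums do. So this can only happen on a set of instances of small volume.

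Several ingredients are borrowed. Translating the region in which a given solution is optimal is the method that Friedlander~\cite{Friedlander} uses for stability radii under Gaussian noise. Describing a random assignment instance by dual variables and a spanning tree, and then applying the matrix-tree theorem, is done by Mordant~\cite{Mordant}. A version with a deleted row appears in D'Ambrosio~\cite[Section~5]{DAmbrosio}. The use of dual solutions to prove convergence goes back to Bayati et al.~\cite{BBCZ}, and monotonicity and shift invariance of the updates are exploited by Salez and Shah~\cite{SalezShah}.

\section{Definitions and Problem Statement}

Throughout, $\|\cdot\|$ is the maximum norm, $\chi_F$ is the incidence vector of an edge set $F$, and $x_+=\max\{x,0\}$. All implicit constants are absolute, and $n_0$ is a sufficiently large absolute constant.

\subsection{Matchings and Exchange Cycles}

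We call the two sides of $K_{n,n}$ \emph{rows} and \emph{columns}. With positive weights, a maximum-weight matching of $K_{n,n}$ is perfect. It is therefore a perfect matching of minimum cost for $c_{ij}=1-w_{ij}$, and we mostly work with costs. We write $M(p)$ for the partner of node $p$ in $M$. In all our models the optimum is almost surely unique.

The \emph{exchange graph} of a perfect matching $M$ is the complete digraph on the rows in which the arc from $i$ to $k\ne i$ has length $c_{i,M(k)}-c_{k,M(k)}$. Every other perfect matching arises from $M$ by exchanging along disjoint cycles, and its cost exceeds that of $M$ by their total length. Let $\mu_M(c)$ be the minimum, over all cycles, of the length divided by the number of arcs. Then $M$ is optimal if and only if $\mu_M(c)\ge0$, and
\begin{equation}\label{eq:shift}
 \mu_M(c+s\chi_M)=\mu_M(c)-s .
\end{equation}
For the optimal $M$ we write $\mu=\mu(c)=\mu_M(c)$, and we let $\delta=\delta(c)$ be the minimum length of a cycle. Thus $\delta$ is the gap between the two best perfect matchings. By duality, $M$ is optimal if and only if there are \emph{dual variables} $u_i,v_j$ with $u_i+v_j\le c_{ij}$ for all $i,j$ and with equality on $M$.

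\subsection{Belief Propagation}

\paragraph{The node rule.}
We use the scalar form of the algorithm of Bayati et al.~\cite{BSS}, written for costs as in~\cite{SalezShah}. It makes the same choices as the form with message vectors. On a graph of minimum degree at least two, the messages are
\begin{equation}\label{eq:node}
 x^0_{p\to q}=0,\qquad x^{t+1}_{p\to q}=\min_{r\in N(p)\setminus\{q\}}\bigl(c_{pr}-x^t_{r\to p}\bigr).
\end{equation}
We call $c_{pr}-x^t_{r\to p}$ the \emph{offer} of $r$ to $p$ in iteration $t$. Every row chooses a column that makes a smallest offer. Let $\tn$ be the first iteration from which on every row receives a smallest offer from its optimal partner. This definition resolves ties in favor of BP and asks nothing of the columns, which only strengthens our lower bounds.

\paragraph{The edge rule.}
In scalar form, the messages of Sanghavi et al.~\cite{SMW} are
\begin{equation}\label{eq:edge}
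 a^0_{p\to q}=0,\qquad a^{t+1}_{p\to q}=\max_{r\in N(p)\setminus\{q\}}\bigl(w_{pr}-a^t_{r\to p}\bigr)_+ ,
\end{equation}
where an empty maximum is $0$. In iteration $t$, the edge $pq$ is accepted if $w_{pq}>a^t_{p\to q}+a^t_{q\to p}$ and rejected if the opposite strict inequality holds. Let $\te$ be the first iteration from which on the optimal edges are accepted and all others are rejected.

Minima and maxima are $1$-Lipschitz in the maximum norm, so induction on $t$ gives the following.

\begin{lemma}\label{lem:lip}
Run~\eqref{eq:node} with costs $c$ and $\hat c$ from arbitrary initial messages $x^0$ and $\hat x^0$. Then $\|x^t-\hat x^t\|\le\|x^0-\hat x^0\|+t\|c-\hat c\|$. The same holds for~\eqref{eq:edge}.
\end{lemma}

\section{Isolation Lemmas for Assignments}

This section does not involve BP. We show that, for uniform costs, $\mu$ is of order $n^{-2}$ while $\delta$ is at least of order $n^{-3/2}$. The ratio of these two scales is the source of the bound $\sqrt n$.

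\subsection{The Gap per Edge}

Let $S\subseteq\{0,1\}^m$ with $|S|\ge2$, let $x^\star$ maximize $w\cdot x$ over $S$, and put
\[
 \rho=\min_{x\in S\setminus\{x^\star\}}\frac{w\cdot(x^\star-x)}{\|x^\star-x\|_1}.
\]
Beier and V\"ocking~\cite{BV} prove the next bound for the gap itself. Applying their threshold argument to one coordinate after the other gives it for $\rho$. For Gaussian noise, see~\cite{Friedlander}.

\begin{lemma}\label{lem:rho}
If the weights are independent with densities at most $\phi$, then $\PP(\rho\le\eps)\le2\eps\phi m$.
\end{lemma}

\begin{proof}
Let $E_k$ be the event that $w\cdot(x^\star-x)>\eps\sum_{e\le k}|x^\star_e-x_e|$ for all $x\in S\setminus\{x^\star\}$. Then $\PP(E_0)=1$ and $E_m=\{\rho>\eps\}$. Fix all weights except $w_k$. Almost surely there are at most two candidates for $x^\star$, namely the best vector with $k$-th coordinate $0$ and the best one with $k$-th coordinate $1$.

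Consider one candidate. The inequalities for vectors that agree with it in coordinate $k$ are the same in $E_{k-1}$ and $E_k$. The remaining ones together say that $w_k$ lies beyond a threshold, and this threshold moves by $\eps$. So $E_{k-1}\setminus E_k$ confines $w_k$ to two intervals of length $\eps$ and has probability at most $2\eps\phi$. Now sum over $k$.
\end{proof}

\subsection{Uniform Costs: Cycles of Small Mean}

For the rest of this section, $c$ is uniform on the cube $[0,1]^{n\times n}$. Call a nonnegative matrix \emph{$\theta$-dense} if
\begin{enumerate}[(i)]
\item every row and every column has at least $n/200$ entries that are at most $\theta$, and
\item every submatrix with at least $n/400$ rows and at least $n/400$ columns has such an entry.
\end{enumerate}
Let $\good$ be the event that $c$ is $\frac1{100}$-dense and that
\begin{equation}\label{eq:colmin}
 \sum_{j}\min_{i\in R}c_{ij}\le12\qquad\text{for every set $R$ of at least $n/3$ rows.}
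\end{equation}
We have $\PP(\good)\ge1-e^{-\Omega(n)}$ for $n\ge n_0$. Indeed, (i) follows from Chernoff's bound, and (ii) fails with probability at most $4^n0.99^{(n/400)^2}$. For fixed $R$, the minima in~\eqref{eq:colmin} are independent and dominated by exponential variables $\xi$ of rate $n/3$. As $\EE e^{n\xi/6}=2$, condition~\eqref{eq:colmin} fails with probability at most $2^n2^ne^{-2n}$.

\begin{lemma}\label{lem:duals}
Let $n\ge400$, let $c$ be $\theta$-dense, and let $I$ be a set of at least $n-1$ rows. Suppose that $u_i+v_j\le c_{ij}$ for all $i\in I$ and all $j$, with equality on a matching $M$ of $I$ into the columns. Then $u_i+v_j\le3\theta$ for all $i\in I$ and all $j$. In particular, on $\good$ every edge of the optimum costs at most $3/100$.
\end{lemma}

\begin{proof}
At least $n/200-1\ge n/400$ matched columns $l$ have $c_{il}\le\theta$, and as many rows $k\in I$ have $c_{kj}\le\theta$. By (ii), we can choose them such that $c_{M(l),M(k)}\le\theta$. Then
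\[
 u_i+v_j\le c_{il}-c_{M(l),l}+c_{M(l),M(k)}-c_{k,M(k)}+c_{kj}\le3\theta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mu}
Let $M$ denote the optimum.
\begin{enumerate}[(a)]
\item For $n\ge2$ and $0<s\le1/(2n)$, we have $\PP(\mu>s)\le8/(n^2s)$.
\item For $n\ge n_0$ and $\eps>0$, the probability that $\mu\le\eps$ and $c+\mu\chi_M$ is $\frac1{50}$-dense is $\Omega(\min\{1,n^2\eps\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $f(s)$ be the probability that all edges of the optimum cost more than $s$. Given $c$ with $\mu>s$, replace $c_e$ by $s+(1-s)c_e$ for each $e\in M$. No cost grows by more than $s$, so $M$ remains the unique optimum. Hence this map is injective. Its Jacobian is $(1-s)^n\ge1/2$, which gives $\PP(\mu>s)\le2f(s)$.

It remains to bound $f$. For each edge $e$ there is a threshold $\theta_e\in[0,1]$ such that, almost surely, $e\in M$ if and only if $c_e<\theta_e$. Let $B_e$ be the event that $\theta_e>s$ and that all other edges of the cheapest perfect matching through $e$ cost more than $s$. Neither $\theta_e$ nor $B_e$ depends on $c_e$. The function $f$ is absolutely continuous, and integrating over $c_e$ gives, for almost all $s$,
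\[
 -f'(s)=\sum_e\PP(B_e),\qquad nf(s)=\sum_e\EE\bigl[(\theta_e-s)\mathbf 1_{B_e}\bigr],\qquad \EE\,c(M)=\frac12\sum_e\EE\,\theta_e^2 .
\]
Karp~\cite{Karp} proved that $\EE\,c(M)\le2$ for uniform costs and every $n$. The Cauchy--Schwarz inequality now gives $(nf)^2\le-4f'$, that is, $(1/f)'\ge n^2/4$. Thus $f(s)\le4/(n^2s)$.

(b) Put $s=32/n^2$. We may assume that $\eps\le s$. By (a), the event $\good\cap\{\mu\le s\}$ has probability at least $1/2$. For some integer $j\ge0$, its part with $j\eps<\mu\le(j+1)\eps$ has probability at least $\eps/(4s)$. Apply $c\mapsto c+j\eps\chi_M$ to this part. By Lemma~\ref{lem:duals} the image lies in the cube. By~\eqref{eq:shift} the optimum is unchanged and the new value of $\mu$ lies in $(0,\eps]$. So the map is injective and preserves volume. It does not change the matrix $c+\mu\chi_M$, which is within distance $s\le1/100$ of a $\frac1{100}$-dense matrix.
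\end{proof}

\subsection{Uniform Costs: The Gap Between the Two Best Matchings}

The general isolation lemma~\cite{BV} gives $\PP(\delta\le\eps)=O(n^2\eps)$, which does not separate $\delta$ from $\mu$. We need the following sharper estimate as a tool.

\begin{lemma}\label{lem:gap}
For $n\ge n_0$ and $\eps>0$, we have $\PP(\good\cap\{\delta\le\eps\})=O(n^{3/2}\eps)$.
\end{lemma}

\begin{proof}
We first expose the rows $1,\dots,n-1$. A \emph{labeled tree} is a spanning tree $T$ on the columns whose edges are labeled bijectively by these rows. For each column $j$ it defines a matching $M_j$ that misses only $j$: root $T$ at $j$, and match each row to the endpoint of its edge that is farther from the root.

\begin{claim}
Almost surely there is exactly one triple $(T,u,v)$ with $v_1=0$ such that $u_i+v_j\le c_{ij}$ for all $i<n$ and all $j$, with equality precisely if $j$ is an endpoint of the edge labeled $i$.
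\end{claim}

\begin{proof}
Consider the transportation problem in which each of the $n-1$ rows supplies $n$ units and each column demands $n-1$ units. Since $n$ and $n-1$ are coprime, no proper nonempty set of nodes is balanced. So the support of an optimal basic solution is a spanning tree with $2n-2$ edges, and the optimal dual solution with $v_1=0$ is unique. Each row has degree at least two in this tree, and hence exactly two. Almost surely no further edge is tight. This proves existence. Conversely, for any triple as in the claim, $\sum_j\chi_{M_j}$ is a feasible solution that uses only tight edges. So $(u,v)$ is the optimal dual solution.
\end{proof}

The cheapest perfect matching that assigns row $n$ to column $j$ extends $M_j$. Its cost is $c_{nj}-v_j$ plus a constant. Let $\ell(j,k)$ be the number of columns on the path from $j$ to $k$ in $T$. The cheapest perfect matchings for $j$ and for $k$ differ in exactly $\ell(j,k)$ rows.

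Let $v_*$ be the $\lceil n/2\rceil$-th largest entry of $v$, and put $\bar u=\frac12-\max_jv_j$. Call $v$ \emph{regular} if
\[
 \max_jv_j-\min_jv_j\le\frac3{100}\qquad\text{and}\qquad\sum_j(v_j-v_*)_+\le12 .
\]
On $\good$, Lemma~\ref{lem:duals} shows that $u_i\le\bar u$ for all $i<n$. It also gives the first condition, because every column $l$ has a row $i$ with $u_i+v_l=c_{il}\ge0$. For the second condition, let $R$ be the set of rows that $M_1$ matches to columns $l$ with $v_l\le v_*$. Then $|R|\ge n/3$, and every $i\in R$ has $u_i\ge-v_*$. So $v_j-v_*\le\min_{i\in R}c_{ij}$, and~\eqref{eq:colmin} applies. Thus $v$ is regular on $\good$.

For $u\le\bar u$ define
\[
 S(u)=\prod_l\bigl(1-(u+v_l)_+\bigr),\qquad h_j(u)=\frac{\mathbf 1\{u+v_j\ge0\}}{1-u-v_j},
\]
and put
\[
 W_{jk}=\int_{-\infty}^{\bar u}h_j(u)h_k(u)S(u)\,du,\qquad W_j=\sum_kW_{jk}.
\]
We include the case $j=k$, so that $W$ is a Gram matrix. Since $h_j\le2$ and $-S'=\sum_jh_jS$ almost everywhere, we have
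\begin{equation}\label{eq:W}
 W_j\le2\qquad\text{and}\qquad\sum_jW_{jj}\le2 .
\end{equation}

For fixed $T$, the map from $(u,v)$ to the $2n-2$ tight costs is unimodular. If row $i$ labels the edge $\{j,k\}$ and $u_i\le\bar u$, then integrating out its other costs gives the factor $h_j(u_i)h_k(u_i)S(u_i)$. Consequently, conditional on $v$ and on the event that $u_i\le\bar u$ for all $i<n$, the probability of $T$ is proportional to $\prod_{\{j,k\}\in T}W_{jk}$. We write $\PP_v$ for this distribution.

\begin{claim}\label{cl:paths}
If $v$ is regular and $\ell\ge2$, then $\sum_{j\ne k}W_{jk}\,\PP_v(\ell(j,k)=\ell)=O(\ell)$.
\end{claim}

\begin{proof}
All $W_{jk}$ are positive. The stochastic matrix $P$ with $P_{jk}=W_{jk}/W_j$ is similar to the positive semidefinite matrix $N$ with $N_{jk}=W_{jk}/\sqrt{W_jW_k}$. Let $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ be its eigenvalues, and let $\zeta=\prod_{i\ge2}(1-\lambda_i)$. We first show that $\zeta=\Omega(1)$.

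With $g(x)=\int_{-x}^{\bar u}S(u)\,du$, we have
\[
 g(\min\{v_j,v_k\})\le W_{jk}\le4g(\min\{v_j,v_k\}).
\]
For $u\le-v_*+1/n$, regularity gives $\sum_l(u+v_l)_+\le13$ and hence $S(u)\ge e^{-26}$. So $g(v_*)=\Omega(1/n)$. Let $H$ be the set of columns $k$ with $v_k\ge v_*$. It has at least $n/2$ elements.
\begin{itemize}
\item If $j\notin H$, then $\frac n2g(v_j)\le W_j\le4ng(v_j)$. Thus $P_{jk}\ge1/(4n)$ for $k\in H$, and $P_{jj}\le8/n$.
\item If $j\in H$, then $W_{jk}=\Omega(1/n)$ for $k\in H$, and $W_j=\Theta(1)$ by~\eqref{eq:W}. Thus $P_{jk}=\Omega(1/n)$ for $k\in H$, and $P_{jj}=O(W_{jj})$.
\end{itemize}
Hence $\tr P=O(1)$. Moreover, all rows of $P$ dominate a common nonnegative vector of total mass $\Omega(1)$, which implies $1-\lambda_2=\Omega(1)$. Therefore $\zeta\ge\exp(-\tr P/(1-\lambda_2))=\Omega(1)$.

Next let $\gamma$ be a path with node set $U$, and let $W(\gamma)$ be the product of its edge weights. By the matrix-tree theorem, the total weight of all spanning trees is $\zeta\prod_jW_j/\sum_jW_j$. The total weight of those that contain $\gamma$ is $W(\gamma)\det(I-N')\prod_{j\notin U}W_j$, where $N'$ is the principal submatrix of $N$ indexed by the complement of $U$.

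Put $\pi_j=W_j/\sum_kW_k$. The matrix $N-\sqrt\pi\sqrt\pi^{\top}$ is positive semidefinite. So the eigenvalues of $N'$ lie in $[0,1]$, and the largest is at least $1-\pi(U)$. This gives $\det(I-N')\le\pi(U)$, which is also true if $N'$ is empty. We obtain
\[
 \PP_v(\gamma\subseteq T)\le\frac{W(\gamma)\sum_{j\in U}W_j}{\zeta\prod_{j\in U}W_j}.
\]
Multiply by the weight of the edge that joins the ends of $\gamma$, sum over all oriented paths with $\ell$ nodes, and enlarge the sum to all closed walks. The sum in the claim is then at most
\[
 \frac\ell\zeta\sum_jW_j(P^\ell)_{jj}\le\frac\ell\zeta\sum_jW_jP_{jj}\le\frac{2\ell}\zeta .
\]
Here we have used $(P^\ell)_{jj}=(N^\ell)_{jj}\le N_{jj}=P_{jj}$ and~\eqref{eq:W}.
\end{proof}

Now we expose row $n$. Suppose that $\good$ holds, that $\delta\le\eps$, and that the best and the second-best matching assign row $n$ to different columns $j$ and $k$. Then $c_{nj}-v_j$ and $c_{nk}-v_k$ are the smallest and the second smallest of the numbers $c_{nl}-v_l$, and they differ by at most $\eps$. Both are at most $\frac1{100}-\min_lv_l\le\bar u$. Given the other rows, this has probability at most $\eps W_{jk}$, as we see by integrating over $u=c_{nk}-v_k$.

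If the two best matchings differ in $\ell$ rows, charge $1/\ell$ to each of these rows. Since $\good$ is invariant under permutations of the rows,
\[
 \PP(\good\cap\{\delta\le\eps\})\le n\eps\sup_{v\text{ regular}}\ \sum_{\ell\ge2}\frac1\ell\sum_{j\ne k}W_{jk}\,\PP_v(\ell(j,k)=\ell).
\]
By Claim~\ref{cl:paths}, the terms with $\ell\le\sqrt n$ add up to $O(\sqrt n)$. By~\eqref{eq:W}, the others add up to at most $2n/\sqrt n$.
\end{proof}

\section{Upper Tail Bounds}

We record the upper bounds that Sections~\ref{sec:smoothed} and~\ref{sec:edge} show to be optimal.

\begin{theorem}\label{thm:upper}
Let the weights be independent with densities on $[0,1]$ that are bounded by $\phi$, and let $t\ge1$ be an integer.
\begin{enumerate}[(a)]
\item On $K_{n,n}$ with $n\ge2$, we have $\PP(\tn>t)\le n^2\phi/t$.
\item On every bipartite graph with $m$ edges, we have $\PP(\te>t)=O(m\phi/t)$.
\end{enumerate}
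\end{theorem}

\begin{proof}
(a) The optimum $M$ is also optimal for $c+\mu\chi_M$. Let $\pi_p$ be corresponding dual variables for all nodes $p$. Then $\pi_p+\pi_q\le c_{pq}$ for $pq\notin M$ and $\pi_p+\pi_q=c_{pq}+\mu$ for $pq\in M$. It follows that two variables on the same side differ by at most $1$. We shift the two sides in opposite directions until their maxima agree. Then any two variables differ by at most $1$. Put
\[
 A_s=\min_p\bigl(x^s_{p\to M(p)}-\pi_p\bigr),\qquad B_s=\min_{p,\ q\ne M(p)}\bigl(\pi_p-x^s_{p\to q}\bigr).
\]
In iteration $s$, the offer of $M(p)$ to $p$ is at most $\pi_p-\mu-A_s$, and all other offers to $p$ are at least $\pi_p+B_s$. Hence $A_{s+1}\ge B_s$ and $B_{s+1}\ge A_s+\mu$, and so $A_s+B_s\ge s\mu-1$. For $s\ge1/\mu$, every node therefore receives its unique smallest offer from its optimal partner. For the set of perfect matchings we have $\rho=\mu/2$, so Lemma~\ref{lem:rho} gives $\PP(\mu<1/t)\le n^2\phi/t$.

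(b) Sanghavi et al.~\cite{SMW} prove the following (see also~\cite[Section~4.1]{BCMR}). If the LP relaxation of matching has a unique optimum $x^\star$ and $x^\star$ is integral, then the edge rule converges after $O(\max_ew_e/\rho)$ iterations. Here $\rho$ is the minimum of $w\cdot(x^\star-x)/\|x^\star-x\|_1$ over the other vertices $x$ of the relaxation. In a bipartite graph these vertices are the matchings, so Lemma~\ref{lem:rho} applies.
\end{proof}

\section{Lower Bounds}

\subsection{Average-Case Analysis}

We begin with a deterministic statement about two nearby instances with different optima, on both of which BP is fast. Fix an integer $t\ge1$ and put $k=22t$.

For each ordered pair of distinct perfect matchings $M,M'$, fix one of the cycles in the exchange graph of $M$ along which they differ. Write it as a periodic sequence of rows $(i_b)_{b\in\mathbb Z}$ with $M'(i_b)=M(i_{b+1})$, and let $\ell$ be its number of arcs. For an arbitrary cost matrix, define $h_b$ by letting $h_0=0$ and letting $h_{b+1}-h_b$ be the length of the arc from $i_b$ to $i_{b+1}$. Let $y_i^s$ be the smallest offer to row $i$ in iteration $2s$. Put
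\[
 z^s_b=y^s_{i_b}+h_b,\qquad F_b=\max\bigl\{z_b^{2t},z_{b+1}^{2t}\bigr\},\qquad \Gamma_b=F_{b+k}-F_b .
\]
For fixed $M$ and $M'$, the quantity $\Gamma_b=\Gamma_b(c)$ is a function of the costs that depends only on $b$ modulo~$\ell$.

\begin{lemma}\label{lem:flat}
Suppose that $c$ and $c'$ have the unique optima $M\ne M'$, that $\|c-c'\|\le\eps$, and that $\tn\le t$ for both. Then $|\Gamma_b(c)|\le14k\eps$ for at least half of the residues $b$ modulo $\ell$.
\end{lemma}

\begin{proof}
All quantities refer to $c$ unless stated otherwise. Let $Y_i^s$ be the smallest offer to row $i$ in iteration $2s$ from a column other than $M(i)$, and put $Z_b^s=Y^s_{i_b}+h_b$.

Let $t\le s\le2t$. Under $c$, a smallest offer to $i_b$ comes from $M(i_b)$. Under $c'$, one comes from $M'(i_b)$. By Lemma~\ref{lem:lip}, corresponding offers differ by at most $(4t+1)\eps\le5t\eps$. With $\eta=10t\eps$ we get
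\begin{equation}\label{eq:margin}
 z_b^s\le Z_b^s\le z_b^s+\eta .
\end{equation}

Now let $t\le s<2t$. In iteration $2s+1$, each row $r$ sends $Y_r^s$ to $M(r)$ and $y_r^s$ to all other columns. Write $i'=i_b$, $i=i_{b+1}$, and $j=M(i)$. As $j$ makes a smallest offer to $i$ in iteration $2s+2$,
\[
 c_{ij}-y_i^{s+1}=x^{2s+2}_{j\to i}=\min_{r\ne i}\,(c_{rj}-y_r^s)\le c_{i'j}-y^s_{i'} .
\]
This also shows that
\[
 c_{i'j}-Y_{i'}^{s+1}\ge x^{2s+2}_{j\to i'}\ge\min\bigl\{c_{ij}-Y_i^s,\ c_{ij}-y_i^{s+1}\bigr\}.
\]
Since $c_{i'j}-c_{ij}=h_{b+1}-h_b$ and $y_i^{s+1}\le Y_i^{s+1}$, these two inequalities give
\begin{equation}\label{eq:transport}
 z_b^s\le z_{b+1}^{s+1}\qquad\text{and}\qquad Z_b^{s+1}\le\max\bigl\{Z_{b+1}^s,Z_{b+1}^{s+1}\bigr\}.
\end{equation}

Apply the second inequality of~\eqref{eq:transport} $t$ times, starting from $Z_b^{2t}$. We obtain $s_0=2t,s_1,\dots,s_t$ with $s_a-s_{a+1}\in\{0,1\}$ and $Z_b^{2t}\le Z_{b+a}^{s_a}$ for all $a\le t$. Then use~\eqref{eq:margin}, and return to the superscript $2t$ with the first inequality of~\eqref{eq:transport}. This yields
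\[
 z_b^{2t}\le z_{b+a}^{s_a}+\eta\le z^{2t}_{b+a+2t-s_a}+\eta\qquad(0\le a\le t).
\]
The offsets $a+2t-s_a$ start at $0$, increase in steps of $1$ or $2$, and reach at least $t$. So for every $q\in\{0,\dots,t\}$ they include $q$ or $q+1$, which means that $z_b^{2t}\le F_{b+q}+\eta$. We use this for $b$ with $q=t$ and for $b+1$ with $q=t-1$, and get $F_b\le F_{b+t}+\eta$. Adding $22$ such inequalities gives $\Gamma_b\ge-10k\eps$ for all $b$.

The length of the cycle is at most $0$ under $c'$, because $M'$ is optimal there. Under $c$ it is thus at most $2\ell\eps$. It equals $F_{b+\ell}-F_b$ for every $b$, so the average of $\Gamma_b$ over one period is at most $2k\eps$. The numbers $\Gamma_b+10k\eps$ are therefore nonnegative with average at most $12k\eps$, and at least half of them are at most $24k\eps$.
\end{proof}

The next lemma shows that $\Gamma_b$ cannot stay small when the costs move in a suitable direction. Let $E_b=\{(i_a,M'(i_a)):b<a<b+k\}$. This is a subset of $M'\setminus M$.

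\begin{lemma}\label{lem:slope}
If $\ell>k$, then $\Gamma_b(c+\lambda\chi_{E_b})-\Gamma_b(c)\ge k\lambda/2$ for every cost matrix $c$ and every $\lambda\ge0$.
\end{lemma}

\begin{proof}
The difference $h_{b+k}-h_b$ grows by $(k-1)\lambda$, while $h_{b+1}-h_b$ and $h_{b+k+1}-h_{b+k}$ do not change. By Lemma~\ref{lem:lip}, each $y_i^{2t}$ changes by at most $5t\lambda$. So $\Gamma_b$ grows by at least $(k-1-10t)\lambda\ge k\lambda/2$.
\end{proof}

\begin{theorem}\label{thm:average}
Let the weights of $K_{n,n}$ be independent and uniform on $[0,1]$. For every integer $t$ with $1\le t\le\sqrt n/2$,
\[
 \PP(\tn\le t)=O\Bigl(1\big/\sqrt{\log(\sqrt n/t)}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $L=\sqrt n/t$. We may assume that $L$, and hence $n$, exceeds a large constant. Put
\[
 J=\Bigl\lfloor\tfrac12\sqrt{\ln L}\Bigr\rfloor,\qquad \mu_0=\frac J{n^2},\qquad\eps=J\mu_0,\qquad\delta_0=\frac1{Jn^{3/2}} .
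\]
Let $X$ be the set of cost matrices in $\good$ with $\mu\le\mu_0$, $\delta>\delta_0$, and $\tn\le t$. By Lemmas~\ref{lem:mu} and~\ref{lem:gap}, we have $\PP(\tn\le t)\le\vol(X)+O(1/J)$.

Call $c\in X$ \emph{paired} if some $c'\in X$ with $\|c-c'\|<\eps$ has a different optimum, and \emph{unpaired} otherwise. We bound the volumes of the two parts separately.

\begin{claim}
The unpaired matrices have volume at most $1/J$.
\end{claim}

\begin{proof}
Let $X_M$ be the set of unpaired matrices with optimum $M$. By Lemma~\ref{lem:duals}, the translates $X_M+j\mu_0\chi_M$ with $0\le j<J$ lie in the cube. It suffices to show that they are disjoint for different pairs $(M,j)$. Suppose that $c+j\mu_0\chi_M=c'+j'\mu_0\chi_{M'}$ with $c\in X_M$ and $c'\in X_{M'}$. Then $\|c-c'\|\le(J-1)\mu_0<\eps$, and so $M=M'$. By~\eqref{eq:shift}, we have $\mu(c)-j\mu_0=\mu(c')-j'\mu_0$. Since $\mu(c)$ and $\mu(c')$ lie in $(0,\mu_0]$, this forces $j=j'$.
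\end{proof}

\begin{claim}
The paired matrices have volume at most $114\,(k\eps/\delta_0)\,e^{2J^2}$.
\end{claim}

\begin{proof}
For $M\ne M'$, let $Q_{M,M'}$ be the set of $c\in X$ with optimum $M$ for which some $c'\in X$ with optimum $M'$ satisfies $\|c-c'\|<\eps$. Let $R_{M,M'}$ be the set of all matrices $c$ in the cube that have the unique optimum $M$ and satisfy $\mu_{M'}(c)\ge-2\eps$. We show that $Q_{M,M'}$ is much smaller than $R_{M,M'}$.

Assume that $Q_{M,M'}$ is not empty. Under any of its elements, the cycle chosen for $(M,M')$ has length more than $\delta_0$ and at most $2\ell\eps$. Hence $\ell>\delta_0/(2\eps)=tL/(2J^3)>k$.

Let $Q_b$ be the subset of $Q_{M,M'}$ on which $|\Gamma_b|\le14k\eps$. By Lemma~\ref{lem:slope}, two points of $Q_b$ can differ by $\lambda\chi_{E_b}$ only if $|\lambda|\le56\eps$. So the translates
\[
 Q_b+\lambda\chi_{E_b},\qquad\lambda\in57\eps\mathbb Z\cap[0,\delta_0/k],
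\]
are disjoint. There are at least $\delta_0/(57k\eps)$ of them.

We check that they lie in $R_{M,M'}$. Take $c\in Q_b$ and a corresponding $c'$. The edges of $E_b\subseteq M'$ cost at most $3/100$ under $c'$, so $c+\lambda\chi_{E_b}$ lies in the cube. Its unique optimum is $M$, because we raise only costs outside $M$. Finally, consider a cycle with $\ell'$ arcs in the exchange graph of $M'$. Its length is at least $\delta_0$ under $c'$. Under $c+\lambda\chi_{E_b}$ it is therefore at least $\delta_0-2\ell'\eps-k\lambda\ge-2\ell'\eps$.

Together with Lemma~\ref{lem:flat}, this gives
\[
 \vol(Q_{M,M'})\le\frac2\ell\sum_{b=1}^{\ell}\vol(Q_b)\le\frac{114k\eps}{\delta_0}\vol(R_{M,M'}).
\]
It remains to add up the volumes on the right. For fixed $M'$, the sets $R_{M,M'}$ are disjoint. Translate their union by $-2\eps\chi_{M'}$. By~\eqref{eq:shift}, the result consists of matrices in $[-2\eps,1]^{n\times n}$ for which $M'$ is optimal. For different $M'$, these sets intersect in null sets. Therefore
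\[
 \sum_{M\ne M'}\vol(R_{M,M'})\le(1+2\eps)^{n^2}\le e^{2J^2}.\qedhere
\]
\end{proof}

We have $k\eps/\delta_0=22J^3/L$ and $e^{2J^2}\le\sqrt L$. Thus $\vol(X)\le1/J+O(J^3/\sqrt L)=O(1/J)$.
\end{proof}

\subsection{Smoothed Analysis}\label{sec:smoothed}

By~\eqref{eq:shift}, every instance is within distance $\mu$ of an instance with a cycle of length zero. The next lemma shows that BP has a fixed point there. By Lemma~\ref{lem:lip}, the messages of the original instance can then drift away from it by at most $\mu$ per iteration.

\begin{lemma}\label{lem:fixed}
Let $d\ge2$, and let $c$ be a cost matrix for $K_{d,d}$ with $\mu_M(c)=0$. Let $D$ denote distances in the exchange graph of $M$, let $r$ be a row on a cycle of length zero, and let $p$ be any row. For $\kappa\in\mathbb R$ put
\[
 y_i=\kappa-D(r,i),\qquad Y_i=\kappa+D(i,p)-D(r,p),
\]
and define, for distinct rows $i$ and $k$,
\[
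 x_{i\to M(i)}=Y_i,\quad x_{i\to M(k)}=y_i,\quad x_{M(k)\to k}=c_{k,M(k)}-y_k,\quad x_{M(k)\to i}=c_{k,M(k)}-Y_k .
\]
Then the smallest offer to $p$ is $y_p$. If $p$ receives one additional offer of value $y_p$, the update~\eqref{eq:node} reproduces $x$. If $p=r$, it does so without an additional offer.
\end{lemma}

\begin{proof}
We have $Y_i\ge y_i$ by the triangle inequality, and $Y_p=y_p$. Let $l_{ik}$ be the length of the arc from $i$ to $k$. Row $i$ receives the offer $y_i$ from $M(i)$ and the offer $l_{ik}+Y_k$ from $M(k)$. For $i\ne p$, the minimum of the latter offers over $k\ne i$ is $Y_i$. For $i=p$ it is at least $Y_p$, with equality if $p=r$; otherwise the additional offer supplies the value $Y_p$. So the rows send the stated messages.

Column $M(k)$ receives the offer $c_{k,M(k)}-Y_k$ from $k$ and the offer $c_{k,M(k)}+l_{ik}-y_i$ from $i\ne k$. The minimum of the latter offers is $c_{k,M(k)}-y_k$. This includes the case $k=r$, because $r$ lies on a cycle of length zero. As $Y_k\ge y_k$, the columns send the stated messages as well.
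\end{proof}

We now build an instance in which BP cannot find the optimum before its messages have drifted by a constant.

\begin{theorem}\label{thm:smoothed}
For $\phi\ge96$ and $n\ge9$, there are densities on $[0,1]$ bounded by $\phi$ for the weights of $K_{n,n}$ such that, for all integers $t\ge1$,
\[
 \PP(\tn\le t)=O\Bigl(\frac t{n^2\phi}+\frac1n\Bigr).
\]
\end{theorem}

\begin{proof}
Set aside one column $q$ and one row $q'$. Divide the other nodes into four blocks $B_1,\dots,B_4$, where $B_a$ has $d_a$ rows and $d_a$ columns and the $d_a$ differ by at most one. The following edges are \emph{cheap}:
\begin{itemize}
\item all edges inside a block,
\item the edges from $q$ to one row $p_1$ of $B_1$ and to one row $p_2$ of $B_2$,
\item the edges from $q'$ to one column of $B_3$ and to one column of $B_4$.
\end{itemize}
Let $\sigma=1/\phi$. The costs of cheap edges are uniform on $[0,\sigma]$. All other edges are \emph{expensive}, with costs uniform on $[1-\sigma,1]$. The graph $H$ of cheap edges has minimum degree at least two. It has two components of odd size, so every perfect matching contains an expensive edge.

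Let $M_a$ be the optimum of the block $B_a$ on its own, and let $\mu_a\le\sigma$ be its minimum cycle mean. Apply Lemma~\ref{lem:mu}(a) to the rescaled block with $s=\min\{\phi/(8t),1/(2d_a)\}$. It shows that
\begin{equation}\label{eq:slow}
 \max_a\mu_a\le\frac1{8t}
\end{equation}
fails with probability $O(t/(n^2\phi)+1/n)$. We prove that~\eqref{eq:slow} implies $\tn>t$.

First consider BP on $H$ with the costs $\hat c=c+\sum_a\mu_a\chi_{M_a}$. For $a\in\{1,2\}$, take the messages of Lemma~\ref{lem:fixed} in $B_a$ with $p=p_a$, and choose $\kappa$ such that $y_p=c_{pq}$. Let $p$ send $c_{pq}$ to $q$, and let $q$ send $0$ to $p$. Then both offers to $q$ are $0$, and the offer of $q$ to $p$ is $y_p$, as the lemma requires. Treat $B_3$, $B_4$, and $q'$ in the same way, with rows and columns interchanged. This defines a fixed point $\hat x$ for $\hat c$ on $H$.

In each block, all arcs have length at most $\sigma$ and no cycle is negative. Hence $|D|\le\sigma$ and $|\kappa|\le2\sigma$. As the costs $\hat c$ lie in $[0,2\sigma]$, we get $\|\hat x\|\le6\sigma$. By Lemma~\ref{lem:lip} and~\eqref{eq:slow}, the messages of BP on $H$ with the true costs satisfy
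\[
 \|x^s\|\le2\|\hat x\|+s\max_a\mu_a\le\tfrac18+\tfrac18=\tfrac14\qquad(s\le t).
\]

Now run BP on $K_{n,n}$. We claim that, for $s\le t$, the messages on cheap edges are the same as on $H$, and all messages have absolute value at most $1/4$. This is true for $s=0$. If it is true for $s$, then offers along cheap edges are at most $\sigma+\frac14<\frac12$, and offers along expensive edges are at least $\frac34-\sigma>\frac12$. Every node has two cheap edges, so expensive edges do not affect any minimum in~\eqref{eq:node}. The new message along an expensive edge is the smallest offer to its sender, which the sender also transmits along one of its cheap edges. This completes the induction.

In iteration $t$, every row thus strictly prefers its cheap edges to its expensive ones. The optimum contains an expensive edge, and so $\tn>t$.
\end{proof}

By Theorems~\ref{thm:upper}(a) and~\ref{thm:smoothed}, the largest median of $\tn$ that the adversary can achieve on $K_{n,n}$ is $\Theta(n^2\phi)$ for $\phi\ge96$ and $n\ge n_0$.

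\subsection{The Edge Rule}\label{sec:edge}

For the edge rule no construction is needed: identically distributed weights are already as bad as possible, up to a constant factor.

\begin{theorem}\label{thm:edge}
Let $d\ge n_0$ and $\phi\ge1$. Consider a disjoint union of one or more copies of $K_{d,d}$ with $m$ edges in total, whose weights are independent and uniform on $[1-1/\phi,1]$. Then, for all integers $t\ge1$,
\[
 \PP(\te>t)=\Theta\bigl(\min\{1,m\phi/t\}\bigr).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b). For the lower bound, consider one copy and write $w=1-c/\phi$, where $c$ is now uniform on the cube. By Lemma~\ref{lem:mu}(b), with probability $\Omega(\min\{1,d^2\phi/t\})$ we have $\mu=\mu(c)\le\phi/(8t)$, and $\hat c=c+\mu\chi_M$ is $\frac1{50}$-dense. We show that $\te>t$ in this case.

Let $x$ be the fixed point of Lemma~\ref{lem:fixed} for $\hat c$ with $p=r$ and $\kappa=0$. For both $u=y$ and $u=Y$, the numbers $u_i$ and $v_{M(i)}=\hat c_{i,M(i)}-u_i$ are dual variables for $\hat c$, by the triangle inequality for $D$. They satisfy $u_r=0$ and $v_{M(r)}\ge0$. So Lemma~\ref{lem:duals} bounds all of them from above by $\beta=3/50$. Since $u_i+v_{M(i)}\ge0$, they are also at least $-\beta$. Every entry of $x$ is one of these numbers, and hence $\|x\|\le\beta$.

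For $\alpha\in[\beta,1-\beta]$, rows $i$, and columns $j$, put
\[
 a_{i\to j}=\alpha-x_{i\to j}/\phi,\qquad a_{j\to i}=1-\alpha-x_{j\to i}/\phi .
\]
These numbers are nonnegative, and substituting them into~\eqref{eq:edge} shows that they form a fixed point for the weights $\hat w=1-\hat c/\phi$. The update~\eqref{eq:edge} reverses the componentwise order, and BP starts from $0$. So in every even iteration, the messages for $\hat w$ lie below each of these fixed points. Taking $\alpha=\beta$ and $\alpha=1-\beta$ shows that all of them are at most $2\beta$.

Let $s\in\{t,t+1\}$ be even. By Lemma~\ref{lem:lip}, the messages for $w$ in iteration $s$ are at most $2\beta+s\mu/\phi\le0.37$. So every edge of weight more than $0.74$ is accepted. Since $c\le\hat c$ and $\hat c$ is $\frac1{50}$-dense, every row has at least two edges of weight at least $0.98$. The accepted edges do not form a matching, and therefore $\te>t$.

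The $m/d^2$ copies are independent. The probability that this happens in at least one of them is $\Omega(\min\{1,m\phi/t\})$.
\end{proof}

\end{document}
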